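# Optimal Representation Size in Bits: The Exact Trade-off between Pretrained Model Size and Downstream Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretraining compresses a large unlabelled dataset into a model of limited size, which is later adapted using labels. We determine how the best downstream error depends on that size in the spiked two-stage model of Njaradi et al. (2026), for tasks aligned with the downstream spike. The pretrained model may be any function of the unlabelled data with description length $B$, and the downstream learner is arbitrary. In dimension $p$, with sample sizes proportional to $p$, we derive the exact limiting estimation and generalisation errors for every limit of $B/p^2$. A ridge probe on a frozen linear representation attains them. No model of size $o(p^2)$ improves on storing the leading principal component, whereas any budget of order $p^2$ gives a strict improvement. Below the spectral threshold, subquadratic models are therefore useless, although the pretraining data are worth a constant fraction of the labels. For small quadratic budgets we compute the number of bits that replaces one label, together with a first-order optimal dimension and precision for the representation.

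## 1 Introduction

A pretrained model is a summary of a dataset that the downstream learner never sees. Larger summaries tend to transfer better, but they cost more to store and to serve. A theory of pretraining should therefore say how much must be kept, what should be kept, and how many labels a larger model saves.

Njaradi, Dominé, Swanson, Mondelli and Saxe [1] introduced a tractable setting for these questions. They run principal component analysis (PCA) on unlabelled data from a spiked model, keep $m$ components, and fit least squares on a separate labelled sample. They compute the limiting errors and the best $m$. This optimises the size of one pipeline. It leaves open whether another encoder, such as a nonlinear autoencoder, would do better with the same capacity, and whether fine-tuning would beat the probe.

Here we optimise over all encoders and all downstream learners. Dimension no longer measures capacity, since one real coordinate can encode the whole dataset, so we measure size by description length. Our contributions are the following.

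- We derive the exact optimal errors at every size $B\sim bp^2$, and show that a ridge probe on a frozen linear representation attains them (Theorem 1).
- We identify a plateau. For $p\ll B\ll p^2$ the optimal error does not depend on $B$, and it is optimal to store only the leading principal component (Corollary 1).
- We compute the exchange rate between bits and labels at the end of the plateau. One label costs order $p$ bits. The best rate is generically attained by a number of directions proportional to $B/p$, stored at constant precision (Theorem 2).

## 2 Related work

**Pretraining and high-dimensional regression.** The closest work is [1], which builds on the analysis of principal component regression in [2]. Optimal quadratic penalties and feature weightings are studied in [3, 4], and optimal spectral filters for spiked and general covariances in [5, 6]. These papers optimise within a prescribed family of linear estimators and have no bit budget. Dicker [7] proved that ridge regression is asymptotically minimax over spheres for isotropic designs, without pretraining.

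**Learning with limited storage.** Our question is an information bottleneck problem [8]. An exact curve of risk against storage is known for the Gaussian sequence model [9]. Lower bounds, up to constant or logarithmic factors, are known for memorisation [10, 11] and for memory in streaming linear prediction [12]. Recent work bounds the memory of preconditioners [13] and balances rank against precision in project-then-quantise schemes [14]. We know of no earlier exact size–error curve for unsupervised pretraining.

**Spherical integrals.** We use the limit of the Harish-Chandra–Itzykson–Zuber integral [15], the large deviation principle for the diagonal of a randomly rotated matrix [16], and the rank-one limit [17]. Lemma 4 below is related to the additivity of spherical integrals of sublinear rank [18]. Random codebooks of bases are a standard device in limited-feedback communication [19].

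**Gaussian characterisations.** Our main tool, Lemma 2, combines pinning [20] with the Kac–Bernstein characterisation of the Gaussian. That characterisation was used to prove Gaussian optimality in [21], and its stability is studied in [22]. The Hermite argument for nearly additive scores goes back to Brown; see [23].

## 3 Setup

Let $(v,q)$ be a uniformly random pair of unit vectors in $\mathbb R^p$ with $v^\top q=r\in(0,1]$. As in [1], set
$$\Sigma_u=I+(\lambda_u-1)vv^\top,\qquad \Sigma_l=I+(\lambda_l-1)qq^\top,\qquad \lambda_u>1,\ \lambda_l\ge1 .$$
The task vector is $w^\star=aq$ with $a>0$. A *scheme of size $B$* has two stages.

1. An encoder sees $X_u\in\mathbb R^{n_u\times p}$, with i.i.d. $\mathcal N(0,\Sigma_u)$ rows. It outputs a model $M$ taking at most $\exp(B)$ values, that is, $B/\log 2$ bits.
2. A learner sees $M$, a fresh matrix $X_l\in\mathbb R^{n_l\times p}$ with i.i.d. $\mathcal N(0,\Sigma_l)$ rows, and $y_l=X_lw^\star+\mathcal N(0,\sigma^2I)$. It outputs $\hat w$.

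Both maps are arbitrary. They may know the scalar parameters and share a random seed. For example, $M$ may be the finite-precision weights of any network, and the learner may fine-tune it on the raw inputs. The errors are
$$E^{\rm est}=\|\hat w-w^\star\|^2,\qquad E^{\rm gen}=\sigma^2+(\hat w-w^\star)^\top\Sigma_l(\hat w-w^\star).$$

We let $p/n_u\to\gamma_u$ and $p/n_l\to\gamma_l$ in $(0,\infty)$, with all other scalars fixed. We assume $\sigma>0$ and
$$\gamma_u\ne(\lambda_u-1)^2,\qquad \eta:=a^2/\sigma^2-1+1/\lambda_l>0 .$$
The second condition holds whenever $\lambda_l=1$ or the signal-to-noise ratio $a^2/\sigma^2$ is at least one. Away from the critical $\gamma_u$, this setting contains the configurations of Figures 1, 2 and 3(b,d) of [1].

## 4 Theoretical analysis of size-limited pretraining

All proofs are in the appendix.

### 4.1 Asymptotic expressions

Let $u_1$ be the leading principal component of $X_u$, and let $F_{\gamma_u}$ be the Marchenko–Pastur law. Define
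$$c=\frac{\big(1-\gamma_u/(\lambda_u-1)^2\big)_+}{1+\gamma_u/(\lambda_u-1)},\qquad \theta_*=\lambda_u+\frac{\gamma_u\lambda_u}{\lambda_u-1},\qquad \varphi(\theta)=\frac{\lambda_u\gamma_u}{(\lambda_u-1)(\theta_*-\theta)} .$$
Here $c$ is the limit of $(u_1^\top v)^2$, and $\varphi$ is the bulk overlap profile of [1, 2].

Let $\nu$ be the law of $1-r^2+r^2\varphi(\theta)$ for $\theta\sim F_{\gamma_u}$. It describes the posterior variances of the task along the principal components. Its mean is $\bar x=1-r^2c$, and the convex hull of its support is an interval $[x_-,x_+]\subset(0,\infty)$.

For a probability measure $\mu$ with finite first moment, write $T_\mu$ for its quantile function and set
$$\Lambda(\mu)=\lim_{p\to\infty}\frac1{p^2}\log\mathbb E\exp\big(p\,\mathrm{Tr}(D\,U^\top CU)\big).$$
Here $U$ is Haar orthogonal, and $D$ and $C$ have limiting spectral laws $\mu$ and $\nu$ [15, 16]. For a law $\pi$ on $[x_-,x_+]$, define
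$$\mathcal I(\pi)=\sup_\mu\Big\{\int_0^1T_\mu T_\pi-\Lambda(\mu)\Big\}.\tag{1}$$
Finally, put $f_s(x)=x/(1+sx)$ and
$$D(b,s)=\min_{\mathcal I(\pi)\le b}\int f_s\,d\pi,\qquad s(e)=s_0+\frac{\eta}{\gamma_l(1+\eta e)},\qquad s_0=\frac{\lambda_l-1}{\gamma_l}.\tag{2}$$
The equation $e=D(b,s(e))$ has a unique solution $e(b)\in(0,1)$.

**Theorem 1 (Optimal errors at every size).** *Let $B/p^2\to b\in[0,\infty)$, write $e=e(b)$, and set*
$$E^{\rm est}_\infty=a^2e,\qquad E^{\rm gen}_\infty=\sigma^2+\frac{a^2\lambda_l\,e}{e+\lambda_l(1-e)} .$$

*(i) For every sequence of schemes of size $B$ and every $\delta>0$, with probability tending to one,*
$$E^{\rm est}\ge E^{\rm est}_\infty-\delta\quad\text{and}\quad E^{\rm gen}\ge E^{\rm gen}_\infty-\delta .$$

*(ii) If $B/p\to\infty$, there is an encoder of size $B$ that outputs a positive definite matrix $\Phi$ and an approximation $\hat u$ of $\pm u_1$, with the following property. Let $q_0=\pm r\sqrt c\,\hat u$, signed so that $q_0^\top X_l^\top y_l\ge0$, and let*
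$$\hat q=\Big(\Phi^{-1}+s_0I+\frac\eta pX_l^\top X_l\Big)^{-1}\Big(\Phi^{-1}q_0+\frac a{\sigma^2p}X_l^\top y_l\Big).\tag{3}$$
*Then, in probability, $\hat w=a\hat q$ has $E^{\rm est}\to E^{\rm est}_\infty$, and $\hat w=a\lambda_l\hat q/(e+\lambda_l(1-e))$ has $E^{\rm gen}\to E^{\rm gen}_\infty$.*

The formula has three parts.

- *(a)* The optimal model stores a basis and the variance of the task along each basis vector. The law $\pi$ is the distribution of these variances.
- *(b)* A basis with profile $\pi$ costs $p^2\mathcal I(\pi)$ nats. A random basis is free, but its profile is flat.
- *(c)* The labels act as a Gaussian channel of strength $s(e)$, which leaves error $f_s(x)$ in a direction of variance $x$. Since $f_s$ is concave, spreading the variances lowers the error.

Estimator (3) is ridge regression, with an offset, on the frozen features $(\Phi^{-1}+s_0I)^{-1/2}x$. Nonlinear encoders and fine-tuning therefore bring no asymptotic gain at these sizes.

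### 4.2 Optimal representation size

**Subquadratic and unlimited models.** Both ends of the curve are explicit. Below, $W_2$ is the quadratic Wasserstein distance.

**Corollary 1 (Plateau).**

*(i) If $p\ll B\ll p^2$, the optimal errors are given by the solution $e(0)$ of $e=\bar x/(1+s(e)\bar x)$. They are attained by storing only the leading principal component. If $\gamma_u>(\lambda_u-1)^2$, they are attained without pretraining.*

*(ii) Let $\hat u$ be $u_1$, signed so that $u_1^\top v\ge0$ and rounded to a $1/p$-net. Every deterministic encoder of size $o(p^2)$ satisfies*
$$\mathbb E\,W_2^2\Big(\mathrm{Law}(v\mid M,\hat u),\ \mathcal N\big(\sqrt c\,\hat u,\tfrac{1-c}{p}I\big)\Big)\to0 .$$

*(iii) With no size constraint, the optimal errors are given by the solution $e(\infty)$ of $e=\int f_{s(e)}\,d\nu$. Moreover, $e(b)\downarrow e(\infty)<e(0)$ as $b\to\infty$.*

Part (ii) does not involve the downstream task. It says that the uncertainty about the spike left by a subquadratic model and the leading component is isotropic.

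To express these results in labels, fix a target $e\in(0,\bar x)$ and let $s_b$ solve $D(b,s_b)=e$. By Theorem 1, the smallest ratio $n_l/p$ that reaches the target is
$$n(b,e)=\frac{s_b}{\lambda_l-1+\eta/(1+\eta e)} .$$
For $r=1$ and $\gamma_u>(\lambda_u-1)^2$, this gives
$$1-\frac{n(\infty,e)}{n(0,e)}=\frac{(\lambda_u-1)^2\,e}{\gamma_u\big(1+(\lambda_u-1)(1-e)\big)} .\tag{4}$$
For example, at $\lambda_u=5$, $\gamma_u=20$ and $e=0.9$, the pretraining data can replace 51% of the labels. Every subquadratic model replaces a vanishing fraction.

**The price of a label.** Let $R_\nu$ be the $R$-transform of $\nu$, and let $H_\pm$ be the limits of $\int(z-x)^{-1}d\nu(x)$ as $z\to x_\pm$ from outside the interval. Define $J$ by $J(0)=0$ and
$$\bar x+J'(t)=\begin{cases}x_--1/(2t),&2t<H_-,\\ R_\nu(2t),&H_-\le 2t\le H_+,\\ x_+-1/(2t),&2t>H_+,\end{cases}$$
and let $j(x)=\sup_t\{t(x-\bar x)-J(t)\}$. Specifying one direction in which the task has variance $x$ costs $p\,j(x)$ nats.

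**Theorem 2 (Exchange rate and optimal dimension).** *Fix $e\in(0,\bar x)$, let $\bar s=1/e-1/\bar x$, and define*
$$\rho=\sup_{x\in(x_-,x_+)\setminus\{\bar x\}}\ \frac{(x/\bar x-1)^2}{(1+\bar sx)\,j(x)} .$$
*Then $0<\rho<\infty$ and, as $b\downarrow0$,*
$$n(b,e)=n(0,e)\,\big(1-\rho b+o(b)\big).$$
*For all but at most one value of $e$, the supremum is attained at some $x^\star\ne\bar x$. In that case the same first-order saving is achieved by (3) with $\Phi=x'P+x''(I-P)$, where $x',x''$ are scalars and $P$ is a projector of rank $m$ with*
$$\lim_{p\to\infty}\frac mp=\frac{b}{j(x^\star)}\,(1+o(1)).$$

Thus one label is worth $p/(\rho\,n(0,e))$ nats of pretrained model. A small budget can be spent optimally, to first order, on about $B/(p\,j(x^\star))$ directions at $j(x^\star)$ nats per weight. The dimension grows with the budget while the precision stays fixed.

**Remark (General spectra).** The proofs use the pretraining distribution only through Lemma 1 below. Theorems 1 and 2 therefore also hold for any nondegenerate $\nu$ with mean one and compact support in $(0,\infty)$, in the following setting. The encoder knows a Haar-rotated task covariance $C$ with limiting spectral law $\nu$ and bounded norm, and $q=g/\|g\|$ with $g\sim\mathcal N(0,C)$. In that case $q_0=0$.

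## 5 Discussion

Optimising over all pipelines separates what pretraining learns into two parts. The leading component can be stored to any fixed accuracy in $O(p)$ bits. The remaining information is spread over the bulk of the spectrum, and none of it lowers the limiting error until the model has order $p^2$ bits. This gives an information-theoretic counterpart to the division in [1] between maximally compressed and extensive representations.

The analysis has several limitations. The error formulas require $w^\star\parallel q$ and $\eta>0$, and they exclude the critical value of $\gamma_u$. We do not determine the curve at the scale $B\asymp p$. For intermediate $b$ the answer is a variational formula. The optimal encoder searches an exponentially large codebook, and we do not know whether an efficient one can match it.

## Appendix

## A Assumptions and proofs

### A.1 Notation and cited results

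The assumptions of Section 3 hold throughout. We write $\mathrm{tr}=p^{-1}\mathrm{Tr}$, and $K$ denotes constants independent of $p$.

Let $\theta_1\ge\dots\ge\theta_p$ and $u_1,\dots,u_p$ be the eigenvalues and eigenvectors of $X_u^\top X_u/n_u$. If $p>n_u$, the eigenbasis is completed uniformly at random, and we regard the completion as part of the pretraining data. Let $\mathcal D$ be these data together with the bit that orients $u_1$ so that $u_1^\top v\ge0$.

Let $x_1\ge\dots\ge x_p$ be the averages of $T_\nu$ over $p$ equal subintervals of $(0,1)$, and set
$$C=\sum_ix_iu_iu_i^\top .$$
Since $v$ is uniform, $C$ is a Haar rotation of a deterministic matrix. Its spectrum lies in $[x_-,x_+]$ and $\mathrm{tr}\,C=\bar x$. For an orthogonal matrix $U$, let $\pi(U)$ be the empirical law of the diagonal of $U^\top CU$.

We use the following results.

**(F1)** [24, 25] In probability, the empirical law of the $\theta_i$ tends to $F_{\gamma_u}$, $\theta_2\to\theta_+:=(1+\sqrt{\gamma_u})^2$, and $(u_1^\top v)^2\to c$. Also $\theta_1\to\theta_*$ if $c>0$, and $\theta_1\to\theta_+$ otherwise. Our assumption on $\gamma_u$ gives $\theta_*>\theta_+$. Evaluating the Marchenko–Pastur transform at $\theta_*$ gives $\int\varphi\,dF_{\gamma_u}=1-c$.

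**(F2)** [16, Theorem 1.1] If $U^\top CU$ is a Haar rotation of $\mathrm{diag}(x_i)$, then $\pi(U)$ satisfies a large deviation principle with speed $p^2$ and good rate function $\mathcal I$. This function vanishes only at $\delta_{\bar x}$, and it is finite only on laws with mean $\bar x$.

**(F3)** [17, Theorem 1.6] Let symmetric matrices have limiting spectral law $\nu$ and extreme eigenvalues tending to $x_\pm$. If $A$ denotes such a matrix and $u$ is uniform on the sphere, then $p^{-1}\log\mathbb E\exp(pt(u^\top Au-\bar x))\to J(t)$ for every real $t$.

**(F4)** Let $X\in\mathbb R^{n_l\times p}$ be standard Gaussian, and let $\Phi$ be deterministic with spectrum in $[x_-,x_+]$. Let $e_\Phi$ solve $e=\mathrm{tr}f_{s(e)}(\Phi)$, and put
$$G=(\Phi^{-1}+s_0I+\eta X^\top X/p)^{-1},\qquad\bar G=(\Phi^{-1}+s(e_\Phi)I)^{-1}.$$
There is a bounded scalar $\chi=\chi(\Phi)$ such that, for deterministic $\Theta$ of bounded trace norm,
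$$\mathrm{Tr}\,\Theta(G-\bar G)\to0,\qquad\mathrm{Tr}\,\Theta(G^2-\chi\bar G^2)\to0$$
in probability. The first limit is [26, Theorem 1]. The second follows by differentiating in the resolvent parameter, using Vitali's theorem. The limits hold along every sequence, so they also hold for random $(\Phi,\Theta)$ independent of $X$.

**(F5)** [27] If $Q$ is Gaussian with covariance at most $\kappa I$, the transport and logarithmic Sobolev inequalities give
$$W_2^2(P,Q)\le2\kappa\,\mathrm{KL}(P\|Q)\le\kappa^2\,\mathbb E_P\|\nabla\log(dP/dQ)\|^2.$$
An $L$-Lipschitz function $\Gamma$ on $SO(p)$, for the Frobenius metric, satisfies $\mathbb E\exp\big(p(\Gamma-\mathbb E\Gamma)^2/(KL^2)\big)\le2$.

We also use the elementary bound
$$P(A)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(A))}.\tag{5}$$

**Fixed points.** The function $1/s(e)$ is increasing and concave in $e$, and $f_s(x)$ is increasing and concave in $1/s$. Hence $\int f_{s(e)}d\pi$ and $D(b,s(e))$ are increasing, concave and bounded in $e$, and positive at $e=0$. Each has a unique fixed point, and each exceeds $e$ exactly to the left of that point. Taking $\pi=\delta_{\bar x}$ shows that $e(b)<\bar x\le1$.

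### A.2 Main ideas of the proofs

Given all the pretraining data, the task is approximately Gaussian with covariance $C/p$ (Lemma 1). Given only $M$, it is a mixture of Gaussians over which the encoder has arbitrary control. The main difficulty is to show that the non-Gaussian features of this mixture cannot help.

We reveal a few auxiliary Gaussian samples. They carry only $o(p^2)$ nats, yet they make the mixture approximately Gaussian, whatever the encoder (Lemma 2). The model then acts only through one covariance matrix $\Phi$, and counting the possible eigenbases of $\Phi$ gives the lower bound. A random codebook of bases matches this count. Lemma 3 removes the downstream spike. These three lemmas are proved in A.5.

By Lemma 3, statements holding with probability tending to one can be proved in the *canonical experiment*
$$y=\sqrt\eta\,Xq+\xi,\qquad z=\sqrt{ps_0'}\;q+\zeta,\qquad s_0'=\frac{(\lambda_l-1)\|y\|^2}{(1+\eta)p}.\tag{6}$$
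Here $X,\xi,\zeta$ are independent standard Gaussians, and $(X,y,z)$ is observed. Note that $s_0'\to s_0$ in probability. We write $G'$ for $G$ with $s_0'$ in place of $s_0$.

### A.3 Proof for the lower bound

*Proof of Theorem 1(i).* By fixing the most favourable seed for each $p$, we may assume that the scheme is deterministic.

**Step 1: Reduction to a Gaussian prior.** Round the oriented $u_1$ to a point $\hat u$ of a $1/p$-net with at most $(3p)^p$ elements, and let $q_0=r\sqrt c\,\hat u$. Take $g$ from Lemma 1. Apply Lemma 2 with $Z=(M,\hat u)$ and $L=\lfloor\sqrt p\rfloor$, drawing $h=(h_1,\dots,h_\ell)$ independently of everything else given $C$.

Let $\mathcal F=\sigma(M,\hat u,h)$ and $\Phi=\mathbb E[C\mid\mathcal F]$. The two lemmas and the triangle inequality give
$$\mathbb E\,W_2^2\big(\mathrm{Law}(q\mid\mathcal F),\ \mathcal N(q_0,\Phi/p)\big)\le\varepsilon_p^2\tag{7}$$
for some positive $\varepsilon_p\to0$. We allow the learner to use all of $\mathcal F$.

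**Step 2: Counting eigenbases.** Let $U=U(M,\hat u,h)$ be an eigenbasis of $\Phi$. Let $\mathcal K$ be a closed set of laws on $[x_-,x_+]$ disjoint from $\{\mathcal I\le b\}$. By compactness, $\inf_{\mathcal K}\mathcal I>b+2\delta$ for some $\delta>0$.

Consider first the product of the laws of $\mathcal D$ and $h$. Condition on $h$ and take a union bound over the values of $(M,\hat u)$. By (F2), for large $p$ the event $\pi(U)\in\mathcal K$ has probability at most
$$(3p)^p\exp\big(B-(b+2\delta)p^2\big)\le\exp(-\delta p^2).$$

The divergence of the true law from this product is the mutual information $I(\mathcal D;h)$. Given $\mathcal D$, the $h_i$ are independent Gaussians with covariance between $x_-I/2$ and $x_+I$. Comparing differential entropies gives
$$I(\mathcal D;h)\le\tfrac12Lp\log(2x_+/x_-)=o(p^2).$$
By (5),
$$\mathbb P(\pi(U)\in\mathcal K)\to0.\tag{8}$$

The eigenvalues of $\Phi$ are $\mathbb E[(U^\top CU)_{ii}\mid\mathcal F]$, so Jensen's inequality gives
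$$\mathrm{tr}f_s(\Phi)\ge\mathbb E\Big[\int f_s\,d\pi(U)\,\Big|\,\mathcal F\Big].$$
Apply (8) to $\mathcal K=\{\pi:\int f_s\,d\pi\le D(b,s)-\delta'\}$ for arbitrary $\delta'>0$. This yields $\mathrm{tr}f_s(\Phi)\ge D(b,s)-o_P(1)$ for each fixed $s$.

If $e_1<e(b)$, then $D(b,s(e_1))>e_1$. Hence $\mathrm{tr}f_{s(e_1)}(\Phi)>e_1$ with probability tending to one, which means $e_\Phi>e_1$. Therefore
$$e_\Phi\ge e(b)-o_P(1).\tag{9}$$

**Step 3: Change of measure.** Let $\tilde q=q+\mathcal N(0,\varepsilon_pI/p)$, and let $P$ be the law of $(M,\hat u,h,X,y,z,\tilde q)$. Define $Q$ in the same way, with $q$ replaced by a vector $q^\circ$ whose law given $\mathcal F$ is $\mathcal N(q_0,\Phi/p)$. Couple $q$ and $q^\circ$ as in (7). Convexity of the divergence and the chain rule give
$$\mathrm{KL}(P\|Q)\le\tfrac12\big(n_l\eta+n_l(\lambda_l-1)+p/\varepsilon_p\big)\varepsilon_p^2=o(p).$$

Under $Q$, given $(\mathcal F,X,y,z)$, the vector $\tilde q$ is Gaussian with covariance $(G'+\varepsilon_pI)/p\preceq KI/p$. For any estimator $\hat q$, Anderson's inequality and the lower tail bound for weighted $\chi^2$ sums give
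$$Q\big(\|\hat q-\tilde q\|^2\le\mathrm{tr}\,G'-\delta\big)\le\exp(-\delta^2p/K).$$
By (5), this event has vanishing probability under $P$. Under $P$ we have $\|\tilde q-q\|=o_P(1)$, and $\mathrm{tr}\,G'=e_\Phi+o_P(1)$ by (F4). Together with (9), this shows that
$$\|\hat q-q\|^2\ge e(b)-o_P(1).\tag{10}$$
Taking $\hat q=\hat w/a$ proves the bound on $E^{\rm est}$.

**Step 4: Generalisation error.** Let $\varrho=q^\top\hat w/\|\hat w\|$, with $\varrho=0$ if $\hat w=0$. Applying (10) to both estimators $\pm\sqrt{1-e}\,\hat w/\|\hat w\|$ gives $\varrho^2\le1-e+o_P(1)$. Minimising over the scale of $\hat w$ gives
$$E^{\rm gen}-\sigma^2=\|\hat w\|^2(1-\varrho^2)+\lambda_l(\varrho\|\hat w\|-a)^2\ \ge\ \frac{a^2\lambda_l(1-\varrho^2)}{1-\varrho^2+\lambda_l\varrho^2}.\tag{11}$$
The right side decreases in $\varrho^2$, which finishes the proof. ∎

### A.4 Proof for the upper bound

*Proof of Theorem 1(ii).* Call a $\mathcal D$-measurable matrix $\Phi$ with spectrum in $[x_-,x_+]$ *calibrated* if
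$$\sup_{\|f\|_\infty\le1}\big|\mathrm{tr}\,f(\Phi)(C-\Phi)\big|\to0\quad\text{in probability.}$$

**Step 1: The encoder.** If $b=0$, take $\Phi=\bar xI$, which is calibrated. Store $\pm u_1$ in a net whose mesh tends to zero; this is possible because $B/p\to\infty$.

If $b>0$, let $\pi^\star$ attain $D(b,s(e(b)))$. For $\delta\in(0,1)$, let $\pi_\delta$ have quantile function $(1-\delta)T_{\pi^\star}+\delta\bar x$. By (1), $\mathcal I$ is convex in the quantile function, so $\mathcal I(\pi_\delta)\le(1-\delta)b$.

Draw $\lceil\exp((1-\delta/2)bp^2)\rceil$ independent Haar bases. Given $C$, (F2) shows that each has $\pi(U)$ within $\delta$ of $\pi_\delta$ with probability at least $\exp(-(1-\delta)bp^2-o(p^2))$. Some basis therefore succeeds with probability tending to one, and we can fix a codebook with this property.

The encoder stores the index of such a basis $U$. It also stores $\pm u_1$ and the diagonal of $U^\top CU$ to precision $1/p$, at a cost of $O(p\log p)$. Let $\Phi$ have eigenbasis $U$ and these rounded values, kept in $[x_-,x_+]$, as eigenvalues. Then $\Phi$ is calibrated. Letting $\delta\to0$ slowly, its spectral law tends to $\pi^\star$.

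In both cases $e_\Phi\to e(b)$, by uniqueness of the fixed point.

**Step 2: The sign.** Lemma 1 gives $u_1^\top q\to r\sqrt c$, so $u_1^\top X_l^\top y_l/n_l\to a\lambda_lr\sqrt c$. The learner's offset is therefore within $o_P(1)$ of $r\sqrt c\,u_1$. Since (3) is Lipschitz in $q_0$, we may take $q_0=r\sqrt c\,u_1$.

**Step 3: Error in the canonical experiment.** This step and the next apply to every calibrated $\Phi$. Define
$$\hat q^\circ=G'\big(\Phi^{-1}q_0+\sqrt\eta\,X^\top y/p+\sqrt{s_0'/p}\;z\big),$$
and let $d=q-q_0$ and $A=\Phi^{-1}\bar G$. By (6),
$$\hat q^\circ-q=G\big(-\Phi^{-1}d+\sqrt\eta\,X^\top\xi/p+\sqrt{s_0/p}\;\zeta\big)+o_P(1).\tag{12}$$
The matrix $A$ is a bounded function of $\Phi$. Lemma 1, Gaussian concentration and calibration therefore give
$$d^\top A^2d=\mathrm{tr}(A^2\Phi)+o_P(1),\qquad q^\top Ad=\mathrm{tr}(A\Phi)+o_P(1)=e_\Phi+o_P(1).\tag{13}$$

Given $X$ and $\Phi$, the noise in (12) is Gaussian with covariance $(G-G\Phi^{-1}G)/p$. Using (F4) and (13), we obtain, up to $o_P(1)$,
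$$\|\hat q^\circ-q\|^2=d^\top\Phi^{-1}G^2\Phi^{-1}d+\mathrm{tr}\,G-\mathrm{tr}(G^2\Phi^{-1})=e_\Phi+\chi\big(d^\top A^2d-\mathrm{tr}(A^2\Phi)\big)=e_\Phi$$
and
$$q^\top(\hat q^\circ-q)=-q^\top Ad=-e_\Phi .$$
Hence $q^\top\hat q^\circ$ and $\|\hat q^\circ\|^2$ both equal $1-e_\Phi+o_P(1)$.

**Step 4: Return to the original data.** Let $W=\eta X^\top X/p$. By (F4), the matrix $WG=I-(\Phi^{-1}+s_0I)G$ has deterministic equivalent $(s(e_\Phi)-s_0)\bar G$. Equations (12) and (13) then give
$$z^\top(\hat q^\circ-q)/\sqrt p=\sqrt{s_0}\,(\mathrm{tr}\,G-e_\Phi)+o_P(1)=o_P(1),$$
$$\sqrt\eta\,y^\top X(\hat q^\circ-q)/p=\mathrm{tr}(WG)-q^\top WG\Phi^{-1}d+o_P(1)=o_P(1).$$

We now use the notation $k,N,x,x^\circ$ from the proof of Lemma 3. The last two displays imply
$$x^{\circ\top}\hat q^\circ=\sqrt{1-k}\,N+o_P(\sqrt p),\qquad x^\top\hat q^\circ=\sqrt{\lambda_l-k}\,N+o_P(\sqrt p).$$
Since $X_l^\top X_l=X^\top X+xx^\top-x^\circ x^{\circ\top}$, we have, up to $o_P(1)$ in norm,
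$$\begin{aligned}\Big(\Phi^{-1}+s_0I+\frac\eta pX_l^\top X_l\Big)\hat q^\circ-\Phi^{-1}q_0&=\frac Np\Big(\eta\sqrt{\lambda_l-k}\,x+\sqrt{1-k}\,x^\circ+\sqrt{\lambda_l-1}\,z\Big)\\&=\frac Np(1+\eta)\sqrt{\lambda_l-k}\;x=\frac a{\sigma^2p}X_l^\top y_l .\end{aligned}$$
The first line uses $\sqrt{\eta(1+\eta)}=(1+\eta)\sqrt{1-k}$. The matrix on the left has a bounded inverse, so $\hat q-\hat q^\circ=o_P(1)$.

**Combining.** We have shown that $q^\top\hat q\to1-e$ and $\|\hat q\|^2\to1-e$. This gives the limit of $E^{\rm est}$. The second scaling in the theorem attains equality in (11) in the limit. ∎

### A.5 Auxiliary lemmas

**Lemma 1 (Posterior given the pretraining data).** *There is a vector $g$, with conditional law $\mathcal N(0,C)$ given $\mathcal D$, such that*
$$\mathbb E\|q-r\sqrt c\,u_1-g/\sqrt p\|^2\to0.$$

*Proof.* The Wasserstein distance to be estimated is bounded, so we may work on events of probability tending to one on which the eigenvalue limits in (F1) hold. Condition on the pretraining data and use eigenbasis coordinates. The posterior density of $v$ on the sphere is proportional to
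$$\exp\Big(\frac{n_u}2\Big(1-\frac1{\lambda_u}\Big)\sum_i\theta_iv_i^2\Big).$$

Let $Q$ be the centred Gaussian law with independent coordinates of variance $\varphi(\theta_i)/p$. If $c>0$, give the first coordinate variance $1$ instead. The density of $Q$ is proportional to $\exp(-pH(x)/2)$, where $H$ is a quadratic form with bounded coefficients. Since
$$1/\varphi(\theta)=(1-1/\lambda_u)(\theta_*-\theta)/\gamma_u,$$
the posterior density is proportional to $\exp(-pH(v)/2+o(p))$, uniformly on the sphere.

Under $Q$ we have $\sum_{i\ge2}x_i^2\to1-c$. For fixed $\delta\in(0,1)$, the shell $\{|\|x\|-1|\le\delta\}$ therefore has probability bounded below. Draw $R$ independently of $v$ from the law of $\|x\|$ under $Q$ conditioned on this shell. At each radius in the shell, the conditional density of the direction under $Q$ is within a factor $\exp(K\delta p+o(p))$ of the posterior. Hence
$$\mathrm{Law}(Rv\mid X_u)\le\exp(K\delta p+o(p))\,Q .$$

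Apply (F5) to coordinates $2,\dots,p$, and let $\delta\to0$. The posterior law of $(v_2,\dots,v_p)$ is then within $o(1)$ in $W_2$ of the corresponding marginal of $Q$. By symmetry, conditioning on the sign of $v_1$ does not change this law. Moreover $|v_1|\to\sqrt c$.

Finally, $q=rv+\sqrt{1-r^2}\,v'$, where $v'$ is within $o(1)$ in $L^2$ of an $\mathcal N(0,I/p)$ vector independent of $(v,\mathcal D)$. Replacing the ordered variances $1-r^2+r^2\varphi(\theta_i)$ by the $x_i$ costs $o(1)$ in $W_2$, since both families are bounded and have limiting law $\nu$. An optimal coupling gives $g$. ∎

**Lemma 2 (A few samples make any covariance mixture Gaussian).** *Let $C$ be any random symmetric matrix with spectrum in $[x_-,x_+]\subset(0,\infty)$, let $Z$ be any random variable, and put $\tau=x_-/2$. Given $(C,Z)$, let $g\sim\mathcal N(0,C)$ and $h_1,h_2,\ldots\sim\mathcal N(0,C-\tau I)$ be independent. Write $\mathcal F_\ell=\sigma(Z,h_1,\dots,h_\ell)$. For every $L\ge1$ there is $\ell\le L$ such that*
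$$\mathbb E\,W_2^2\big(\mathrm{Law}(g\mid\mathcal F_\ell),\ \mathcal N(0,\mathbb E[C\mid\mathcal F_\ell])\big)\le Kp/L,$$
*where $K$ depends only on $x_\pm$.*

*Proof.* **Step 1: Pinning.** Let $\psi_\ell(g)=\mathbb E[C^{-1}g\mid g,\mathcal F_\ell]$. This is minus the gradient of the log-density of $g$ given $\mathcal F_\ell$. It is a martingale in $\ell$ with second moment at most $p/x_-$. Hence some $\ell<L$ satisfies
$$\mathbb E\|\psi_{\ell+1}(g)-\psi_\ell(g)\|^2\le\delta:=p/(Lx_-).$$
Write $\psi=\psi_\ell$.

**Step 2: The score is nearly additive.** Let $g'=h_{\ell+1}+\sqrt\tau\,\zeta$, with $\zeta$ an independent standard Gaussian. Set $\Omega=\mathbb E[C^{-1}\mid g,g',\mathcal F_\ell]$. By the tower property, $\Omega g=\mathbb E[\psi_{\ell+1}(g)\mid g,g',\mathcal F_\ell]$, so
$$\mathbb E\|\Omega g-\psi(g)\|^2\le\delta.$$

Given $(C,\mathcal F_\ell)$, the vectors $g$ and $g'$ are i.i.d. centred Gaussians. An orthogonal $2\times2$ transformation of the pair preserves both this law and the $\sigma$-field that the pair generates. The same bound therefore holds, with the same $\Omega$, for $g'$ and for $g_+=(g+g')/\sqrt2$. The terms in $\Omega$ cancel when the three bounds are combined, leaving
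$$\mathbb E\Big\|\psi(g_+)-\frac{\psi(g)+\psi(g')}{\sqrt2}\Big\|^2\le(1+\sqrt2)^2\delta .\tag{14}$$

**Step 3: The score is nearly linear.** Condition on $(C,\mathcal F_\ell)$. Since $\|\psi(x)\|\le\|x\|/x_-$, we can expand $\psi=\sum_k\psi^{(k)}$ into Hermite components under $\mathcal N(0,C)$. The conditional expectation, given $g_+$, of the vector in (14) is
$$\sum_k\big(1-2^{(1-k)/2}\big)\psi^{(k)}(g_+).$$
Every coefficient with $k\ne1$ has modulus at least $1-2^{-1/2}$. Writing $\psi^{(1)}(x)=Ax$, where $A$ depends on $(C,\mathcal F_\ell)$, we obtain
$$\mathbb E\|\psi(g)-Ag\|^2\le68\,\delta .$$

**Step 4: One sample determines the linear map.** Define the $\mathcal F_{\ell+1}$-measurable matrix
$$\hat A=\tau^{-1/2}\,\mathbb E_\zeta\big[\psi(h_{\ell+1}+\sqrt\tau\,\zeta)\,\zeta^\top\big].$$
Then $\hat A-A=\tau^{-1/2}\mathbb E_\zeta[(\psi(g')-Ag')\zeta^\top]$. Bessel's inequality gives $\mathbb E\|\hat A-A\|_F^2\le68\delta/\tau$. Given $(C,\mathcal F_{\ell+1})$, the vector $g$ is still $\mathcal N(0,C)$, so $\mathbb E\|(\hat A-A)g\|^2\le68x_+\delta/\tau$.

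**Combining.** Steps 1, 3 and 4 give $\mathbb E\|\psi_{\ell+1}(g)-\hat Ag\|^2\le K\delta$. Let $\Phi=\mathbb E[C\mid\mathcal F_{\ell+1}]$. Given $\mathcal F_{\ell+1}$, we have $\mathbb E[gg^\top]=\Phi$ and $\mathbb E[\psi_{\ell+1}(g)g^\top]=I$. The best linear approximation of $\psi_{\ell+1}(g)$ is therefore $\Phi^{-1}g$, and
$$\mathbb E\|\psi_{\ell+1}(g)-\Phi^{-1}g\|^2\le K\delta .$$
The left side is the expected Fisher information of $\mathrm{Law}(g\mid\mathcal F_{\ell+1})$ relative to $\mathcal N(0,\Phi)$. Now (F5) proves the claim with index $\ell+1$. ∎

**Lemma 3 (Removing the downstream spike).** *Let $\zeta_0\sim\mathcal N(0,I_p)$ be independent of everything else. There is an almost everywhere invertible map $(X_l,y_l,\zeta_0)\mapsto(X,y,z)$, not depending on $q$, whose output law is mutually contiguous with (6). This holds jointly with $q$ and any variables that are independent of the downstream data given $q$.*

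*Proof.* Put $k=1/(1+\eta)$ and $\tilde y=y_l/\sqrt{a^2\lambda_l+\sigma^2}\sim\mathcal N(0,I)$. Given $\tilde y$ and $q$, the rows of $X_l$ are independent with laws
$$\mathcal N\big(\sqrt{\lambda_l-k}\;\tilde y_i\,q,\ I-(1-k)qq^\top\big).$$
In (6), the same statement holds for $X$, with $\lambda_l$ replaced by $1$ and $\tilde y=y/\sqrt{1+\eta}$.

Let $N=\|\tilde y\|$, $o=\tilde y/N$ and $x=X_l^\top o$. The matrix $(I-oo^\top)X_l$ is conditionally independent of $x$, and it has the same law in both experiments. Choose $\omega\in[0,\pi/2)$ with $\cos^2\omega=(1-k)/(\lambda_l-k)$, and set
$$x^\circ=x\cos\omega-\zeta_0\sin\omega,\qquad z=x\sin\omega+\zeta_0\cos\omega,$$
$$X=(I-oo^\top)X_l+o\,x^{\circ\top},\qquad y=\sqrt{1+\eta}\,\tilde y .$$

Given $(\tilde y,q)$, the vectors $x^\circ$ and $z$ have means $\sqrt{1-k}\,Nq$ and $\sqrt{\lambda_l-1}\,Nq$, as in (6). Their components orthogonal to $q$ are independent standard Gaussians, also as in (6).

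The only difference lies in the pair $(q^\top x^\circ,q^\top z)$, which is conditionally independent of all other components. Its covariance is a fixed rotation of $\mathrm{diag}(k,1)$, whereas in (6) it is $\mathrm{diag}(k,1)$. The likelihood ratio is thus positive and finite, and its law under either measure depends on neither $p$ nor $q$. This proves mutual contiguity. ∎

## B Subquadratic and unlimited sizes

*Proof of Corollary 1.* (i) By (F2), $D(0,s)=f_s(\bar x)$. The encoder for $b=0$ in A.4 stores only $\pm u_1$. If $c=0$, then $q_0=0$ and nothing needs to be stored.

(ii) Run Steps 1 and 2 of A.3 with $r=1$ and $b=0$. By (8), $\pi(U)\to\delta_{\bar x}$ in probability. Jensen's inequality then gives $\mathbb E\,\mathrm{tr}(\Phi-\bar xI)^2\to0$, so $\Phi$ may be replaced by $\bar xI$ in (7). Convexity of $W_2^2$ removes the conditioning on $h$.

(iii) Repeat Steps 3 and 4 of A.3 and Steps 2–4 of A.4 with $\mathcal F=\mathcal D$ and $\Phi=C$. Here (7) follows directly from Lemma 1. This identifies $e(\infty)$ as the unconstrained optimum, and in particular $e(b)\ge e(\infty)$. Since $\nu$ is nondegenerate and $f_s$ is strictly concave, $e(\infty)<e(0)$.

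For the limit, cover $O(p)$ by $\exp(K_\delta p^2)$ Frobenius balls of radius $\delta\sqrt p$ centred in the group. By invariance, a Haar basis lies within $\delta\sqrt p$ of an eigenbasis of $C$ with probability at least $\exp(-K_\delta p^2)$. By (F2), every closed neighbourhood of $\nu$ therefore contains a law of finite rate. Thus $\limsup_{b\to\infty}D(b,s)\le\int f_s\,d\nu$ for each $s$, and $e(b)\downarrow e(\infty)$. ∎

*Derivation of (4).* Let $\beta=(\lambda_u-1)/(\lambda_u\gamma_u)$ and $\mathsf m(z)=\int(z-\theta)^{-1}dF_{\gamma_u}(\theta)$. For $r=1$,
$$\int f_s\,d\nu=\beta^{-1}\mathsf m(\theta_*+s/\beta).$$
Set this equal to $e$ and use the Marchenko–Pastur identity $z=1/\mathsf m+1/(1-\gamma_u\mathsf m)$. The result is
$$s=\frac{1-e}{e}-\frac{(\lambda_u-1)^2(1-e)}{\gamma_u(1+(\lambda_u-1)(1-e))}.$$
When $c=0$, the corresponding value at $b=0$ is $(1-e)/e$. Taking the ratio gives (4).

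## C The small-budget expansion

Let $\kappa_2$ and $\kappa_3$ be the second and third central moments of $\nu$. Near zero,
$$J(t)=\kappa_2t^2+\tfrac43\kappa_3t^3+O(t^4).\tag{15}$$

Let $C'$ be the compression of $C-\bar xI$ to a subspace of codimension at most $\alpha p$, and let $u$ be uniform on the unit sphere of that subspace. As $p\to\infty$ and $\alpha\to0$,
$$p^{-1}\log\mathbb E\exp(pt\,u^\top C'u)\to J(t),\tag{16}$$
uniformly over such subspaces and over bounded $t$. Indeed, interlacing shows that (F3) applies along every such sequence, and the left side is uniformly Lipschitz in $t$.

**Lemma 4 (Spherical integrals of small second moment).** *Uniformly over laws $\mu$ on a fixed compact interval, as $\epsilon=\int t^2d\mu\to0$,*
$$\Lambda(\mu)\le\int\big(\bar xt+J(t)\big)\,d\mu(t)+o(\epsilon).$$

*Proof.* Take bounded $t_1,\dots,t_p$ with limiting law $\mu$ and $\sum_it_i^2\le2\epsilon p$. We must bound
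$$\log\mathbb E\exp\Big(p\sum_it_i\big(U^\top(C-\bar xI)U\big)_{ii}\Big).$$
Fix a small $\tau>0$, and call an index *large* if $|t_i|>\tau$. There are at most $\alpha p$ large indices, where $\alpha=2\epsilon/\tau^2$.

**Step 1: Small indices.** Condition on the large columns of $U$. The remaining sum is $\mathrm{Tr}(DV^\top C'V)$, where $D$ is diagonal, $\|D\|\le\tau$, and $V$ is Haar in dimension $p'\ge(1-\alpha)p$.

Replace $D$ and $C'$ by their traceless parts $D_0=\mathrm{diag}(d_i)$ and $C_0$. Since $|\mathrm{Tr}\,C'|\le K\alpha p$ and $|\mathrm{Tr}\,D|\le p\sqrt{2\epsilon}$, the exponent changes by $O(\alpha\sqrt\epsilon)p^2=o(\epsilon)p^2$. Put
$$Y=V^\top C_0V,\qquad H=\mathrm{Tr}(D_0Y),\qquad\Gamma=\|D_0Y-YD_0\|_F.$$
Changing the sign of a column of $V$ affects neither $H$ nor $\Gamma$, so we may take $V\in SO(p')$.

For $\beta\in[0,1]$, let $\mathbb E_\beta$ denote expectation under Haar measure tilted by $\exp(\beta pH)$. Differentiate $\mathbb E[Y_{ij}\exp(\beta pH)]$ along rotations of the $(i,j)$ plane. Invariance of Haar measure gives
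$$\mathbb E_\beta(Y_{ii}-Y_{jj})=2\beta p\,(d_i-d_j)\,\mathbb E_\beta Y_{ij}^2 .$$
Multiplying by $d_i-d_j$ and summing over $i,j$ yields
$$\mathbb E_\beta H=\beta\,(p/p')\,\mathbb E_\beta\Gamma^2 .\tag{17}$$

For $i\ne j$, the Haar moment is $\mathbb E_0Y_{ij}^2=\mathrm{Tr}\,C_0^2/((p'-1)(p'+2))$. Since $\mathrm{Tr}\,C_0^2\le\kappa_2p$,
$$\mathbb E_0\Gamma^2\le2\kappa_2(p/p')\|D\|_F^2 .$$

Because $\mathbb E_0H=0$, the divergence of the tilted law from Haar measure is at most $\beta p\,\mathbb E_\beta H$. By (17) and the pointwise bound $\Gamma\le K\|D\|_F$, this is at most $Kp\|D\|_F^2$. Also $\Gamma$ is $K\tau$-Lipschitz in $V$. The entropy inequality and (F5) therefore give
$$\mathbb E_\beta(\Gamma-\mathbb E_0\Gamma)^2\le K\tau^2\big(\|D\|_F^2+1/p\big).$$
Hence $\mathbb E_\beta\Gamma^2\le(2\kappa_2+O(\tau+\alpha))\|D\|_F^2+O(1)$. Integrating (17) over $\beta$ and using (15), we obtain
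$$\log\mathbb E_0\exp(pH)\le p\sum_{i\ \rm small}J(t_i)+O(\tau+\alpha)\,\epsilon p^2+O(p).$$
This bound is uniform in the large columns.

**Step 2: Large indices.** Integrate the large columns one at a time. Each is uniform on the unit sphere orthogonal to its predecessors. By (16), their total contribution is at most $p\sum_{i\ \rm large}J(t_i)+o(\alpha)p^2$.

**Combining.** Divide by $p^2$, and let $p\to\infty$, then $\epsilon\to0$, and finally $\tau\to0$. ∎

*Proof of Theorem 2.* Define the convex function
$$\Delta_s(x)=f_s(\bar x)+f_s'(\bar x)(x-\bar x)-f_s(x)=\frac{s(x-\bar x)^2}{(1+s\bar x)^2(1+sx)},$$
and let $\rho_s=\sup_x\Delta_s(x)/j(x)$. Laws of finite rate have mean $\bar x$, so
$$f_s(\bar x)-D(b,s)=\max_{\mathcal I(\pi)\le b}\int\Delta_s\,d\pi.\tag{18}$$
We show that this quantity equals $\rho_sb+o(b)$.

**Step 1: The supremum.** The function $j$ is continuous on $(x_-,x_+)$ and positive away from $\bar x$. As $t\to\pm\infty$,
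$$x_\pm-\bar x-J'(t)\sim\frac{1-\nu(\{x_\pm\})}{2t}.$$
This is not integrable, so $j\to\infty$ at both endpoints. By (15),
$$j(\bar x+y)=\frac{y^2}{4\kappa_2}-\frac{\kappa_3y^3}{6\kappa_2^3}+O(y^4).$$
Thus $\Delta_s/j$ extends continuously to $[x_-,x_+]$ and vanishes at the endpoints, and $0<\rho_s<\infty$. Its logarithmic derivative at $\bar x$ is
$$\frac{2\kappa_3}{3\kappa_2^2}-\frac{s}{1+s\bar x},$$
which vanishes for at most one $s$. For every other $s$, the maximum is attained at an interior point different from $\bar x$.

**Step 2: Upper bound on the gain.** Let $\mathcal I(\pi)\le b$ and $V=\int(x-\bar x)^2d\pi$. By (F2) and compactness, $V\to0$ uniformly as $b\to0$.

The function $t(x)=\Delta_s'(x)/\rho_s$ is increasing, and $|t(x)|\le K|x-\bar x|$. Since $j\ge\Delta_s/\rho_s$ and $\Delta_s$ is convex,
$$J(t(x))=\sup_{y\in[x_-,x_+]}\{t(x)(y-\bar x)-j(y)\}\le t(x)(x-\bar x)-\Delta_s(x)/\rho_s .$$
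In (1), take $\mu$ to be the image of $\pi$ under $t$. Lemma 4 gives
$$b\ge\int\big(t(x)(x-\bar x)-J(t(x))\big)\,d\pi-o(V)\ge\frac{1-o(1)}{\rho_s}\int\Delta_s\,d\pi,$$
where the last step uses that $\int\Delta_s\,d\pi$ is comparable to $V$.

**Step 3: A low-rank code.** Fix $x\in(x_-,x_+)\setminus\{\bar x\}$ and $\delta>0$. Set $\alpha=b/(j(x)+2\delta)$ and $m=\lceil\alpha p\rceil$.

Since $J$ is differentiable, (16) and the Gärtner–Ellis theorem apply to the successive columns of a Haar basis. For small $b$ and large $p$, each of the first $m$ columns has Rayleigh quotient within $\delta$ of $x$ with conditional probability at least $\exp(-p(j(x)+\delta))$. All $m$ do so with probability at least $\exp(-mp(j(x)+\delta))$.

By (F2), some $\pi$ with $\mathcal I(\pi)\le b$ therefore puts mass at least $\alpha$ on $[x-\delta,x+\delta]$. So (18) is at least $\alpha\min_{|y-x|\le\delta}\Delta_s(y)$. Letting $\delta\to0$ and optimising over $x$ matches Step 2.

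The same estimate shows that a random codebook of $m$-frames, within the budget $B$, contains such a frame with probability tending to one. Let $P$ project onto its span, and store
$$x'=\frac{\mathrm{Tr}(PC)}{m},\qquad x''=\frac{\mathrm{Tr}((I-P)C)}{p-m}$$
to precision $1/p$. Then $\Phi=x'P+x''(I-P)$ is calibrated, and
$$\mathrm{tr}f_s(\Phi)\le f_s(\bar x)-\alpha\Delta_s(x')+o_P(1).$$
Steps 2–4 of A.4 apply to this $\Phi$. Taking $x=x^\star$ and letting $\delta\to0$ slowly with $b$ gives the optimal first-order gain at the stated rank.

**Combining.** As $s\to\bar s$, the ratio $\Delta_s/\Delta_{\bar s}$ tends to one uniformly in $x$. The expansion of (18) may therefore be evaluated at $s=s_b$, which tends to $\bar s$ as $b\to0$. Since $D(b,s_b)=e=f_{\bar s}(\bar x)$,
$$\rho_{\bar s}\,b+o(b)=f_{s_b}(\bar x)-f_{\bar s}(\bar x)=(\bar s-s_b)\,\frac{\bar x^2+o(1)}{(1+\bar s\bar x)^2}.$$
Finally, $\rho_{\bar s}=\bar s\,\bar x^2\rho/(1+\bar s\bar x)^2$, and so
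$$\frac{n(b,e)}{n(0,e)}=\frac{s_b}{\bar s}=1-\rho b+o(b).$$
The same calculation applies to the low-rank code of Step 3. ∎
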